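# An Analysis of the Gap Between Linear and Optimal Time Series Forecasting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear forecasters are hard to beat, and their popular variants are known to reduce to linear regression. This leaves open how much a better model could gain. We answer this question for series driven by a hidden Markov process, with arbitrary state space, nonlinear dynamics and observation noise. The competitor is an oracle that knows the dynamics, the hidden state and every channel.

When the dynamics are reversible, a fixed linear forecaster that needs no training comes within a factor $4/3$ of the oracle's mean-squared error, up to a term exponentially small in the ratio of context to horizon. We find the exact worst-case factor at every horizon. It decreases from $4/3$ to about $1.263$ and is the same for Linear, DLinear, FITS, NLinear and RLinear. Without reversibility the worst-case factor is of order $1+K$, where $K$ is the sector constant of the dynamics. Finally, seasonality of period $p$ can cost a factor $p$ one step ahead, but costs at most a further factor $(T+p)/(T+1)$ over a $T$-step forecast covering whole periods.

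## 1 Introduction

Much recent work on time series forecasting compares deep networks with a single linear layer. On the standard long-horizon benchmarks the linear layer is often close to the best (Zeng et al., 2023; Li et al., 2023). This is surprising, because the systems behind the data are nonlinear and their channels interact, while the linear layer sees one channel at a time.

**How good is linear regression?** Toner & Darlow (2024) proved that the best-known linear architectures are all least-squares regression, possibly with the constraint that each row of the weight matrix sums to one. The success of these models is therefore the success of linear regression. Their analysis compares linear models with one another. We compare them with the best forecaster of any kind.

Some assumption is needed, since a chaotic deterministic series can be uncorrelated and yet perfectly predictable. The familiar assumption, Gaussianity, removes nonlinearity altogether. We show that neither the nonlinearity nor the dimension of the system needs to be restricted. It is enough to control how far the dynamics are from being reversible in time.

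**Outline and Contributions.** Section 3 gives the results, Section 4 interprets them and Section 5 gives examples. The longer proofs are in the appendix. We contribute the following.

1. For reversible dynamics, an explicit linear forecaster whose error, at long context, no model can reduce by more than 25% (Theorem 3.5).
2. The exact worst-case ratio at every horizon, and a proof that it is the same for all the model classes of Toner & Darlow (Theorems 3.6 and 3.7).
3. Upper and lower bounds showing that the ratio grows linearly with irreversibility (Theorem 3.9).
4. A proof that seasonality permits large gains over linear models at short horizons and only bounded gains at long ones (Theorem 3.11).

The only moment condition is finite variance, and there is no mixing condition.

## 2 Related Work

Zeng et al. (2023) introduced **DLinear** and **NLinear**, Li et al. (2023) introduced **RLinear**, and Xu et al. (2023) introduced **FITS**. We use the description of their model classes by Toner & Darlow (2024).

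Kanter (1979) bounded the one-step nonlinear prediction error of a moving average from below in terms of its linear prediction error, with a constant that depends on the innovation law. Zhou et al. (2025) showed that linear self-attention cannot beat linear prediction on autoregressive data. In both works the data come from a linear mechanism. Cakiroglu et al. (2026) argue that, in general, the spectrum of a series does not determine what can be gained beyond linear prediction. We know of no earlier sharp bound on this gain for general reversible dynamics, or of a bound in terms of irreversibility.

Several of our ingredients are classical.

- The spectral representation in Lemma 3.4 is standard for reversible chains (Kipnis & Varadhan, 1986).
- That lemma immediately gives a factor of two, which is the conditionally independent copy argument of Cover & Hart (1967).
- Muth (1960) showed that exponential smoothing is the best linear forecast of a random walk plus noise, and Cox (1961) studied its error on first-order autoregressions.
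- Least favourable spectra are a standard tool in robust linear prediction (Kassam & Poor, 1985).
- The sector condition, and its verification by cycles in Corollary 3.10, come from the theory of non-reversible Markov processes (Mathieu, 2006; Komorowski et al., 2012).

## 3 Analysis of the Gap

### 3.1 Notation

- $L$: context length.
- $T$: forecast length. A single horizon is denoted $h\in\{1,\dots,T\}$.
- $X_t$: the channel being forecast.
- $\vec x=(X_{1-L},\dots,X_0)$: the context, whose entries have standard deviation $\sigma(\vec x)$.

Write $\tilde A$ for a matrix whose rows each sum to one. Toner & Darlow identify three model classes:

$$M(\text{Linear})=\{A\vec x+\vec b\},\qquad M(\text{NLinear})=\{\tilde A\vec x+\vec b\},\qquad M(\text{RLinear})=\{\tilde A\vec x+\vec b\,\sigma(\vec x)\}.$$

They show that DLinear has the first class, as does FITS when $L\ge T-2$ and there is no low-pass filter. With instance normalisation both have the third. Throughout, $M$ is any of the three.

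**Definition 3.1 (Hidden Markov Series).** Let $(Z_t)_{t\in\mathbb R}$ be a stationary Markov process with law $\pi$. Assume that its transition operators $P_tu(z)=\mathbb E[u(Z_t)\mid Z_0=z]$ form a strongly continuous semigroup on the real space $L^2(\pi)$, with generator $\mathcal G$.

At integer times we observe vectors $Y_t$. Given $Z$ they are independent, and the law of $Y_t$ is a fixed function of $Z_t$. A **hidden Markov series** is a coordinate $X_t$ of $Y_t$ with $\mathbb EX_t^2<\infty$. We put
$$g(z)=\mathbb E[X_t\mid Z_t=z],\qquad \nu=\mathbb E\big(X_t-g(Z_t)\big)^2 .$$

**Definition 3.2 (Irreversibility).** For $u,v$ in the domain of $\mathcal G$, let
$$\mathcal E(u)=-\langle \mathcal Gu,u\rangle\ge0,\qquad \mathcal B(u,v)=\tfrac12\big(\langle \mathcal Gu,v\rangle-\langle u,\mathcal Gv\rangle\big).$$
The **irreversibility**, or sector constant, is the least $K\in[0,\infty]$ such that
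$$|\mathcal B(u,v)|\le K\sqrt{\mathcal E(u)\mathcal E(v)}\quad\text{for all }u,v.$$
The series is **reversible** if $K=0$. Equivalently, every $P_t$ is self-adjoint.

Write $D_t(u)=\|u\|^2-\|P_tu\|^2$. This is a nonnegative quadratic form.

**Definition 3.3 (Risks and Gap).** The **oracle** forecasts $X_h$ by $\mathbb E[X_h\mid (Z_s),(Y_s),\,s\le0]=P_hg(Z_0)$. Its risk is
$$R_h^*=\nu+D_h(g).$$
Let $R_h(M)$ be the least mean-squared error at horizon $h$ in the class $M$. The **gap** $\Gamma_K(M;h,L)$ is the supremum of $R_h(M)/R_h^*$ over series with irreversibility at most $K$ and $R_h^*>0$.

No forecaster based on the past has risk below $R_h^*$, whatever its architecture and whichever channels it uses. The rows of a linear model are parameterised separately, so population least squares attains $R_h(M)$ for all $h$ at once.

For weights $a=(a_0,a_1,\dots)$, write $R_h(a)=\mathbb E(X_h-\sum_ja_jX_{-j})^2$. We call $a$ a **filter** if $\sum_ja_j=1$. We use two facts repeatedly.

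**(F1)** A filter of length at most $L$ belongs to all three classes, so $R_h(M)\le R_h(a)$.

**(F2)** If the process $X$ has the same law as $-X$, then $R_h(M)\ge\min_{a\in\mathbb R^L}R_h(a)$. Indeed, the residual $X_h-\sum_j a_jX_{-j}$ is odd under a change of sign, while $1$ and $\sigma(\vec x)$ are even. They are therefore orthogonal to it, and a bias term cannot lower the error.

### 3.2 Reversible Dynamics

**Lemma 3.4 (Modes).** For every reversible series there is a finite measure $\mu$ on $[0,1]$ such that, with $0^0=1$,
$$\mathbb EX_sX_t=\int\lambda^{|s-t|}\,d\mu,\qquad R_h^*=\int(1-\lambda^{2h})\,d\mu .$$
Consequently $R_h(a)=\int r_a\,d\mu$, where
$$r_a(\lambda)=1+\sum_{i,j}a_ia_j\lambda^{|i-j|}-2\sum_ja_j\lambda^{h+j}.$$

*Proof.* The operator $P_1=P_{1/2}^2$ is a positive self-adjoint contraction. Let $\mu$ be its spectral measure at $g$, plus an atom of mass $\nu$ at $0$. The claims follow from $\mathbb EX_0X_k=\langle g,P_1^kg\rangle+\nu 1_{k=0}$ and $\|P_hg\|^2=\langle g,P_1^{2h}g\rangle$. ∎

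Thus the autocovariance determines the oracle's risk, although it does not determine the oracle's forecast.

#### 3.2.1 The Halving Forecaster

**Halving Model Definition.** For a horizon $h$, set
$$F_t^{(0)}=X_t,\qquad F_t^{(m)}=\tfrac12X_t+\tfrac12F_{t-h}^{(m-1)},$$
and forecast $X_h$ by $F_0^{(m)}$. This is a filter of length $mh+1$. For example,
$$F_0^{(3)}=\tfrac12X_0+\tfrac14X_{-h}+\tfrac18X_{-2h}+\tfrac18X_{-3h}.$$

**Theorem 3.5 (Halving).** For every reversible series, every $h\ge1$ and every $m\ge0$,
$$\mathbb E\big(X_h-F_0^{(m)}\big)^2\le\beta_mR_h^*,\qquad \beta_m=\frac43+\frac23\,4^{-m}.$$

*Proof.* Call the left side $e_m$ and write $y=\lambda^h$. First, $e_0=2\int(1-y)\,d\mu\le2R_h^*$.

Let $m\ge1$. Since $X_0-F_0^{(m)}=\frac12(X_0-F_{-h}^{(m-1)})$, stationarity gives $\mathbb E(X_0-F_0^{(m)})^2=e_{m-1}/4$. Expanding the squares and using $\mathbb EX_h^2=\mathbb EX_0^2$,
$$e_m=\tfrac14e_{m-1}+2\,\mathbb E\big[(X_0-X_h)F_0^{(m)}\big].\tag{1}$$
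By Lemma 3.4, the last term equals $2\int(1-y)c_m(y)\,d\mu$, where $c_0=1$ and $c_m=(1+yc_{m-1})/2$. By induction $c_{m-1}\le1$, so $2c_m\le1+y$. Hence
$$e_m\le\tfrac14e_{m-1}+\int(1-y^2)\,d\mu=\tfrac14e_{m-1}+R_h^*.$$
The result follows because $\beta_0=2$ and $\beta_m=\beta_{m-1}/4+1$. ∎

> **For reversible dynamics and a long context, no model reduces the error of the halving forecaster by more than 25%.**

#### 3.2.2 The Exact Gap

Define
$$\Phi(a)=\sup_{0<\lambda<1}\frac{r_a(\lambda)}{1-\lambda^{2h}},\qquad \kappa(h,L)=\inf_{a\in\mathbb R^L}\Phi(a).$$
For $a\in\mathbb R^L$, the function $r_a$ is a polynomial with $r_a(1)=(1-\sum_j a_j)^2$. So $\Phi(a)$ is finite exactly when $a$ is a filter.

**Theorem 3.6 (The Classes Have the Same Gap).** For all $h,L$ and each of the three classes,
$$\Gamma_0(M;h,L)=\kappa(h,L).$$
A single filter of length $L$ satisfies $R_h(a)\le\kappa(h,L)R_h^*$ for all reversible series. The supremum defining the gap is approached by series whose oracle forecast is a function of $X_0$ alone.

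*Proof.* For $0<\lambda<1$, the map $a\mapsto r_a(\lambda)$ is a strictly convex quadratic. Thus $\Phi$ is lower semicontinuous and coercive. Its infimum is at most $2$ and is attained by a filter $a$. By continuity, $r_a(\lambda)\le\kappa(h,L)(1-\lambda^{2h})$ on all of $[0,1]$. Integrating against $\mu$ and using (F1) gives the upper bound.

Conversely, fix $\kappa'<\kappa(h,L)$ and put $q_\lambda(a)=r_a(\lambda)-\kappa'(1-\lambda^{2h})$. The compact sets $\{q_\lambda\le0\}$, for $0<\lambda<1$, have empty intersection. So do finitely many of them, indexed by $\lambda_1,\dots,\lambda_n$. By coercivity, $\max_iq_{\lambda_i}\ge\delta$ on $\mathbb R^L$ for some $\delta>0$.

The convex set
$$\{y\in\mathbb R^n:\text{ there is an }a\text{ with }y_i\ge q_{\lambda_i}(a)\text{ for all }i\}$$
is therefore disjoint from $(-\infty,\delta)^n$. A separating hyperplane gives a probability vector $(\mu_i)$ with
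$$\sum_i\mu_iq_{\lambda_i}(a)\ge\delta\quad\text{for every }a.\tag{2}$$

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent stationary $\pm1$ processes, where $\varepsilon_i$ changes sign at rate $-\frac12\log\lambda_i$. We call these **switches**. They are reversible, and $\varepsilon_i$ has autocovariance $\lambda_i^{|t|}$. Put
$$Z_t=(\varepsilon_i(t))_i,\qquad X_t=\sum_is_i\varepsilon_i(t),\qquad s_i=\sqrt{\mu_i}.$$
By (2), $\min_aR_h(a)>\kappa'R_h^*$.

Both sides are continuous in $s$, because the covariance of the context is positive definite. We may therefore perturb $s$ so that the $2^n$ sums $\sum_i\pm s_i$ are distinct while the inequality persists. Then $X_0$ determines $Z_0$, and (F2) gives $R_h(M)>\kappa'R_h^*$. ∎

**Theorem 3.7 (Exact Constant).** As $L\to\infty$, $\kappa(h,L)$ decreases to
$$\kappa_h=1+\sup_{s>0}\ \frac{\tanh(s/2)}{1+2\sqrt{\dfrac{h\tanh(s/(2h))}{1-e^{-2s}}}}.\tag{3}$$
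We have $\kappa_1=4/3$. As $h\to\infty$, $\kappa_h$ decreases to the number $\kappa_\infty$ obtained by replacing $h\tanh(s/(2h))$ with $s/2$.

The proof is in Appendix A. It also identifies an optimal filter, which mixes the last value with an exponentially weighted average of the earlier ones.

> **Linear, DLinear, FITS, NLinear and RLinear have exactly the same worst-case gap. At long context it equals $\kappa_h$.**

### 3.3 Irreversible Dynamics

When $K>0$, the operators $P_t$ need not be normal and Lemma 3.4 fails. We replace it with a quantitative form of the identity $\|P_tu\|^2=\langle u,P_{2t}u\rangle$. The error must be controlled by $D_t$, since the oracle's risk can be far smaller than the variance.

**Lemma 3.8 (Approximate Symmetry).** If the irreversibility is at most $K<\infty$, then for all $u\in L^2(\pi)$ and $t\ge0$,
$$\big|\langle u,P_{2t}u\rangle-\|P_tu\|^2\big|\le K\sqrt{D_t(u)\,D_t(P_tu)}.$$

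*Proof.* By density we may take $u$ in the domain of $\mathcal G$. Write $u_s=P_su$. Since $\frac{d}{ds}\|u_s\|^2=-2\mathcal E(u_s)$,
$$D_t(u)=2\int_0^t\mathcal E(u_{t-s})\,ds,\qquad D_t(P_tu)=2\int_0^t\mathcal E(u_{t+s})\,ds.$$
The function $s\mapsto\langle u_{t-s},u_{t+s}\rangle$ equals $\|P_tu\|^2$ at $s=0$ and $\langle u,P_{2t}u\rangle$ at $s=t$. Its derivative is $-2\mathcal B(u_{t-s},u_{t+s})$, whose absolute value is at most $2K\sqrt{\mathcal E(u_{t-s})\mathcal E(u_{t+s})}$. Integrate and apply Cauchy–Schwarz. ∎

**Theorem 3.9 (The Gap Is Linear in Irreversibility).** For all finite $K\ge0$, all $h,L$ and each class $M$,
$$\max\{\kappa_h,\ K/14\}\ \le\ \Gamma_K(M;h,L)\ \le\ 1+\sqrt{1+K^2}.$$
Moreover,
$$\limsup_{L\to\infty}\Gamma_K(M;h,L)\le\tfrac43+5K.$$

*Proof.* Forecast $X_h$ by $X_0$. Put $\alpha=D_{h/2}(g)$ and $\alpha'=D_{h/2}(P_{h/2}g)$, so that $R_h^*=\nu+\alpha+\alpha'$. Lemma 3.8 with $t=h/2$ gives
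$$\mathbb E(X_h-X_0)^2=2\nu+2\big(\|g\|^2-\langle g,P_hg\rangle\big)\le2\nu+2\alpha+2K\sqrt{\alpha\alpha'}.$$
By Cauchy–Schwarz, $(\alpha-\alpha')+2K\sqrt{\alpha\alpha'}\le\sqrt{1+K^2}\,(\alpha+\alpha')$. Therefore
$$\mathbb E(X_h-X_0)^2\le\big(1+\sqrt{1+K^2}\big)R_h^*.\tag{4}$$
With (F1), this proves the first upper bound. The lower bound $\kappa_h$ follows from Theorems 3.6 and 3.7. The remaining two bounds are proved in Appendix B. ∎

**Corollary 3.10 (Finite Chains).** Let $Z$ have finitely many states and jump rates $q(z,z')$. Suppose that the flow $\pi(z)q(z,z')$ is a nonnegative combination of directed cycles of length at most $n$, where $n\ge2$. Then
$$R_h(M)\le\Big(1+\frac1{\sin(\pi/n)}\Big)R_h^*\quad\text{for all }h,L.$$
The hypothesis holds for every stationary chain with at most $n$ states.

*Proof.* The form $-\langle\mathcal Gu,v\rangle$ is a nonnegative combination of forms $\sum_i(u(z_i)-u(z_{i+1}))v(z_i)$, one for each cycle. On a cycle of length $k\le n$, the discrete Fourier transform diagonalises this form, with eigenvalues $1-e^{2\pi ij/k}$. Their imaginary parts are at most $\cot(\pi/n)$ times their real parts in absolute value.

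Summing over cycles with Cauchy–Schwarz gives $K\le\cot(\pi/n)$, and Theorem 3.9 applies. For the last claim, a stationary flow is a circulation and so decomposes into simple cycles. ∎

> **For a hidden Markov series, a large gain over linear regression requires a proportionally large irreversibility.**

### 3.4 Seasonality

Call a series **$p$-seasonal** if $Z$ is reversible and the law of $Y_t$ given $Z_t$ may also depend on $t\bmod p$. This dependence is arbitrary, so the season can affect the level, the scale, the noise and which part of the state is observed. Risks are now averaged over the phase of the target. Let $H=p\lceil h/p\rceil$.

**Theorem 3.11 (Seasonal Series).** Let $L\ge p$.

1. With $m=\lfloor(L-p)/H\rfloor$, every $p$-seasonal series satisfies $R_h(M)\le\beta_m\frac Hh R_h^*$.
2. If $p$ divides $T$ and $m=\lfloor(L-p)/T\rfloor$, every $p$-seasonal series satisfies
$$\sum_{h=1}^TR_h(M)\le\beta_m\,\frac{T+p}{T+1}\sum_{h=1}^TR_h^*.$$
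3. The supremum of $R_h(M)/R_h^*$ over $p$-seasonal series is at least $H/h$.

The upper bounds are achieved by filters that depend only on $h$, $p$ and $L$.

*Proof.* Fix a target time $t$. The observations at times congruent to $t$ modulo $p$ have the same law as those of a non-seasonal reversible series. Apply the halving forecaster with lag $H$ to $X_{t-H},\dots,X_{t-(m+1)H}$. These values lie in the context ending at $t-h$, because $H\ge h$ and
$$(m+1)H-h+1\le mH+p\le L.$$

Let $\mu$ be the average over phases of the measures from Lemma 3.4, and put $R(s)=\int(1-\lambda^{2s})\,d\mu$. Then $R_h^*=R(h)$, and Theorem 3.5 gives $R_h(M)\le\beta_mR(H)$. The function $R$ is concave with $R(0)=0$, so $R(H)\le(H/h)R(h)$. This proves part 1.

Concavity also gives
$$R(H)-R(h)\le\frac{H-h}{p}\big(R(H)-R(H-p)\big).$$
Summing over $h\le T$, the right side totals $\frac{p-1}2R(T)$. Since $R(h)\ge\frac hTR(T)$, we have $\sum_hR(h)\ge\frac{T+1}2R(T)$. Hence $\sum_hR(H)\le\big(1+\frac{p-1}{T+1}\big)\sum_hR(h)$, which proves part 2.

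For part 3, take $p$ independent switches with autocovariance $\lambda^{|t|}$ and let $X_t=\varepsilon_{t\bmod p}(t)$. The best forecast of $X_t$ from this channel up to time $t-h$ is $\lambda^HX_{t-H}$, with risk $1-\lambda^{2H}$. The oracle's risk is $1-\lambda^{2h}$. Let $\lambda\to1$. ∎

> **Seasonality can cost a linear model a factor $p$ one step ahead. Over many periods the extra factor tends to one.**

## 4 Discussion

| Dynamics | Context | Upper bound on the gap | Lower bound |
|---|---|---|---|
| Reversible | $L\ge mh+1$ | $\beta_m=\frac43+\frac23 4^{-m}$ | $\kappa_h$ |
| Reversible | $L\to\infty$ | $\kappa_h$ | $\kappa_h$ |
| Irreversibility $K$ | Any | $1+\sqrt{1+K^2}$ | $K/14$ |
| Irreversibility $K$ | $L\to\infty$ | $\frac43+5K$ | $\kappa_h$ |
| $p$-seasonal | $L\ge mH+p$ | $\beta_mH/h$ | $H/h$ |

*Table 1. The worst-case ratio of linear risk to oracle risk at horizon $h$. Each row holds for all three model classes.*

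**Channel independence and shared weights.** The oracle sees every channel. Our filters see one channel and use the same weights for all of them. The bounds in Table 1 therefore limit the combined benefit of nonlinearity, cross-channel information and fitting to the data.

**Rows that sum to one.** Toner & Darlow found that normalisation imposes this constraint. Section 3.2.2 gives it a further meaning. A fixed weight matrix has a finite guarantee over all reversible series if and only if its rows sum to one. By Theorem 3.6, imposing the constraint leaves the worst-case gap unchanged.

**An observable error floor.** For a reversible series, Lemma 3.4 gives $R_h^*=\frac12\mathbb E(X_{2h}-X_0)^2$. This can be estimated without training a model. A forecaster whose risk is lower shows that the series has no reversible hidden Markov representation.

## 5 Examples

### 5.1 Values of the Constants

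Evaluating (3) gives the following approximate values.

| $h$ | $1$ | $2$ | $3$ | $\infty$ |
|---|---|---|---|---|
| $\kappa_h$ | 1.333 | 1.279 | 1.270 | 1.263 |
| Largest error reduction, $1-1/\kappa_h$ | 25.0% | 21.8% | 21.2% | 20.8% |

For a seasonal series with $p=24$, $L=720$ and $T=336$, Theorem 3.11 bounds the ratio of average errors by $\frac{11}8\cdot\frac{360}{337}<1.47$.

### 5.2 A Two-Regime Model Approaches 4/3

The proof of Theorem 3.6 recovers the state from the exact value of $X_0$. The factor $4/3$ also arises with Gaussian observation noise.

Let $X_t=s\,\varepsilon(t)+\xi_t$, where $\varepsilon$ is a switch with autocovariance $\lambda^{|t|}$, the $\xi_t$ are independent standard normals, and $s^2(1-\lambda^2)=\frac12$. Then $R_1^*=\frac32$. The nonlinear forecast $\lambda s\operatorname{sign}(X_0)$ has risk $\frac32+4\lambda^2s^2\,\mathbb P(\xi_0>s)$, which tends to $\frac32$ as $\lambda\to1$.

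The spectral density is $1+\frac12|1-\lambda e^{i\omega}|^{-2}$. By the Szegő–Kolmogorov formula, the linear one-step error from the infinite past is the geometric mean of this density, namely
$$\exp\frac1{2\pi}\int_0^{2\pi}\log\big(\tfrac12+|1-\lambda e^{i\omega}|^2\big)\,d\omega .$$
This tends to $2$, because $\frac12+|1-e^{i\omega}|^2=2|1-\frac12e^{i\omega}|^2$. The ratio tends to $4/3$.

## 6 Conclusion

For reversible dynamics, however nonlinear or high-dimensional, linear regression on one channel is within a small constant of the best possible forecast. We found that constant exactly at every horizon and showed that all the standard linear variants share it. Among the series studied here, larger gains require irreversibility or seasonality, and the extra gain from seasonality vanishes at long horizons. Appendix C describes the limits of these results.

## References

Cakiroglu, M. O., Dalkilic, M., and Kurban, H. The spectrum is not enough: When context helps time-series forecasting. arXiv:2607.13006, 2026.

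Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

Cox, D. R. Prediction by exponentially weighted moving averages and related methods. *Journal of the Royal Statistical Society B*, 23, 1961.

Kanter, M. Lower bounds for nonlinear prediction error in moving average processes. *Annals of Probability*, 7, 1979.

Kassam, S. A. and Poor, H. V. Robust techniques for signal processing: A survey. *Proceedings of the IEEE*, 73, 1985.

Kipnis, C. and Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1986.

Komorowski, T., Landim, C., and Olla, S. *Fluctuations in Markov Processes*. Springer, 2012.

Li, Z., Qi, S., Li, Y., and Xu, Z. Revisiting long-term time series forecasting: An investigation on linear mapping. Preprint, 2023.

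Mathieu, P. Carne–Varopoulos bounds for centered random walks. *Annals of Probability*, 34, 2006.

Muth, J. F. Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association*, 55, 1960.

Toner, W. and Darlow, L. An analysis of linear time series forecasting models. *ICML*, 2024. arXiv:2403.14587.

Xu, Z., Zeng, A., and Xu, Q. FITS: Modeling time series with 10k parameters. arXiv:2307.03756, 2023.

Zeng, A., Chen, M., Zhang, L., and Xu, Q. Are transformers effective for time series forecasting? *AAAI*, 2023.

Zhou, Y., Wang, Y., Goel, S., and Zhang, A. R. Why do transformers fail to forecast time series in-context? Preprint, 2025.

## Appendix A: The Exact Constant

> **Proof structure for Theorem 3.7.** Lemma A.1 bounds every filter from below using only two modes, a random walk and a first-order autoregression. Lemma A.2 takes the best filter for the worst such pair and shows that no other mode is worse for it, by counting the zeros of a polynomial with six terms. We then truncate this filter.

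Here filters may be infinite, with geometrically decaying weights, and $r_a$ and $\Phi$ are defined as before. For a function analytic near the closed unit disc, $\|\cdot\|^2$ denotes the sum of its squared Taylor coefficients. This equals its mean squared modulus on the unit circle.

For a filter $a$, put
$$\Psi_a(z)=1-z^h\sum_ja_jz^j,\qquad V_a(y)=\Big\|\frac{\Psi_a(z)}{1-yz}\Big\|^2,\qquad S(y)=\sum_{j=0}^{h-1}y^j .$$
We have $\Psi_a(1)=0$, and $|1-z|\le2|1-yz|$ for $|z|=1$ and $0\le y\le1$. So $V_a$ is continuous on $[0,1]$ by dominated convergence, and it is smooth on $(0,1)$.

The Poisson kernel $(1-y^2)/|1-yz|^2$ has Fourier coefficients $y^{|k|}$. Hence $r_a(y)=(1-y^2)V_a(y)$, and
$$\Phi(a)=\max_{0\le y\le1}\frac{V_a(y)}{S(y^2)}.\tag{5}$$

**Lemma A.1.** Every filter satisfies $\Phi(a)\ge\kappa_h$.

*Proof.* For $0<c<1$ and $0\le\lambda<1$, set
$$\theta=1-c(1-\lambda),\qquad d=(1-c)(1+c\lambda),\qquad G(z)=\frac{1-\theta z}{(1-z)(1-\lambda z)}=\sum_{j\ge0}\psi_jz^j,$$
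where $\psi_j=c+(1-c)\lambda^j$. On the unit circle,
$$|1-\theta z|^2=c^2|1-\lambda z|^2+d\,|1-z|^2 .$$
To check this, note that both sides are affine in $\operatorname{Re}z$ and agree at $z=1$. Their slopes agree because $\theta=c^2\lambda+d$.

Multiply by $|\Psi_a|^2/|(1-z)(1-\lambda z)|^2$ and average over the circle. Since $\Psi_a=1+O(z^h)$, we obtain
$$c^2V_a(1)+d\,V_a(\lambda)=\|\Psi_aG\|^2\ge\sum_{j<h}\psi_j^2=:\ell(c,\lambda).\tag{6}$$
By (5), $\Phi(a)\ge\ell/\Omega$, where $\Omega(c,\lambda)=c^2h+d\,S(\lambda^2)$.

Write $S_1=S(\lambda)$ and $S_2=S(\lambda^2)$. Then
$$\ell=c^2h+(1-c)^2S_2+2c(1-c)S_1,$$
$$\Omega=c^2h+(1-c)^2S_2+c(1-c)(1+\lambda)S_2 .$$
Using $2S_1-(1+\lambda)S_2=(1-\lambda)S_1^2$, we get
$$\frac{\ell}{\Omega}=1+\frac{(1-\lambda)S_1^2}{\frac{c}{1-c}h+\frac{1-c}{c}S_2+(1+\lambda)S_2}.$$
The maximum over $c$ occurs at $c/(1-c)=\sqrt{S_2/h}$ and equals $1+\varphi(\lambda)$, where
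$$\varphi(\lambda)=\frac{(1-\lambda)S_1^2}{2\sqrt{hS_2}+(1+\lambda)S_2}.$$
Divide the numerator and denominator by $(1+\lambda)S_2$ and substitute $\lambda=e^{-s/h}$. This gives the fraction in (3), so $\sup\ell/\Omega=\kappa_h$. ∎

**Lemma A.2.** For $h\ge2$ there are $w,\theta\in(0,1)$ such that the filter
$$a_0=w,\qquad a_j=(1-w)(1-\theta)\theta^{j-1}\quad(j\ge1)$$
satisfies $\Phi(a)\le\kappa_h$.

*Proof.* **Step 1: choice of filter.** The function $\varphi$ is continuous on $[0,1]$, with $\varphi(0)>0$ and $\varphi(1)=0$. Near zero,
$$\varphi(\lambda)=\frac{1+\lambda+O(\lambda^2)}{2\sqrt h+1+\lambda+O(\lambda^2)},$$
so $\varphi'(0)>0$. Hence $\ell/\Omega$ attains its maximum $\kappa_h$ at an interior point $(c_*,\lambda_*)\in(0,1)^2$.

Fix $\theta=1-c_*(1-\lambda_*)$ and define $a$ by
$$W(z)=\sum_ja_jz^j=\frac{c_*(1-\lambda_*z)+(1-c_*)\lambda_*^h(1-z)}{1-\theta z}.$$
Then $W(1)=1$, so $a$ has the stated form with $w=c_*+(1-c_*)\lambda_*^h$. At $(c_*,\lambda_*)$ we have $z^hWG=\sum_{j\ge h}\psi_jz^j$. Thus equality holds in (6) at that point.

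**Step 2: first-order conditions.** Keep $a$ fixed and put $\Delta(y)=\kappa_hS(y^2)-V_a(y)$. For all $(c,\lambda)\in(0,1)^2$,
$$c^2\Delta(1)+d\,\Delta(\lambda)=\big[\kappa_h\Omega-\ell\big]-\big[c^2V_a(1)+d\,V_a(\lambda)-\ell\big].$$
Both brackets are smooth and nonnegative, and both vanish at $(c_*,\lambda_*)$. Their gradients therefore vanish there too. Dividing by $c^2$, the function
$$\Delta(1)+\Big(\frac1c-1\Big)\Big(\frac1c+\lambda\Big)\Delta(\lambda)$$
vanishes at $(c_*,\lambda_*)$ together with its gradient.

The coefficient of $\Delta(\lambda)$ is positive and has strictly negative derivative in $c$. Differentiating in $c$ gives $\Delta(\lambda_*)=0$. The value of the function then gives $\Delta(1)=0$, and differentiating in $\lambda$ gives $\Delta'(\lambda_*)=0$.

**Step 3: counting zeros.** For $0\le y\le1$, let
$$N(y)=(1-\theta y)(1-y^2)\Delta(y)=(1-\theta y)\big(\kappa_h(1-y^{2h})-r_a(y)\big).$$
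For $k\ge1$, the sum $\sum_ja_ja_{j+k}$ is a constant multiple of $\theta^k$. So $(1-\theta y)\sum_{i,j}a_ia_jy^{|i-j|}$ is affine in $y$. Also $(1-\theta y)W(y)$ is affine with constant term $w$. It follows that $N$ is a polynomial of the form
$$N(y)=n_0+n_1y+2w\,y^h+n_2y^{h+1}-\kappa_hy^{2h}+\kappa_h\theta\,y^{2h+1}.$$

The exponents are strictly increasing because $h\ge2$. The coefficients change sign at most twice up to $2w$, exactly once between $2w$ and $-\kappa_h$, and once more at the end. By Descartes' rule of signs, $N$ has at most four positive zeros, counted with multiplicity.

Step 2 gives a zero of multiplicity at least two at $\lambda_*$. It gives another at $1$, since $N(y)/(1-y)\to0$ as $y\uparrow1$. These are therefore the only positive zeros, and each is exactly double. So $N$ does not change sign on $(0,\infty)$. Its leading coefficient is positive, which gives $N\ge0$. Hence $\Delta\ge0$ on $[0,1]$, and (5) completes the proof. ∎

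**Proof of Theorem 3.7.** By definition $\kappa(h,L)$ is non-increasing in $L$, and by Lemma A.1 it is at least $\kappa_h$.

For $h=1$ we have $\varphi(\lambda)=(1-\lambda)/(3+\lambda)$, so $\kappa_1=4/3$. Convergence follows from Theorems 3.5 and 3.6.

For $h\ge2$, take the filter $a$ of Lemma A.2 and move all weight at lags $j\ge L$ to lag $0$. Call the result $a^L$. The two forecasts differ by $\sum_{j\ge L}a_j(X_0-X_{-j})$. For a series with autocovariance $y^{|k|}$,
$$\mathbb E(X_0-X_{-j})^2=2(1-y^j)\le2j(1-y^{2h}).$$
The triangle inequality gives
$$\sqrt{\Phi(a^L)}\le\sqrt{\kappa_h}+\sum_{j\ge L}a_j\sqrt{2j},$$
and the sum tends to zero.

Finally, $h\tanh(s/(2h))$ increases to $s/2$ as $h\to\infty$, so the fractions in (3) decrease pointwise. They and their limit extend continuously to $[0,\infty]$. By Dini's theorem their suprema converge. ∎

## Appendix B: Further Proofs

### B.1 The Bound $4/3+5K$

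For $K\ge1/7$ we have $1+\sqrt{1+K^2}\le\frac43+5K$, so (4) suffices. Assume $K<1/7$.

Write $Q=P_h$ and $D=D_h$. Let $F=\sum_{j\ge0}2^{-j-1}X_{-jh}$ be the infinite halving forecast, and let $e=\mathbb E(X_h-F)^2$. Define
$$v=\sum_{j\ge0}2^{-j}Q^jg,\qquad u=v-Qv .$$
Then $g=v-\frac12Qv=\frac12(v+u)$.

Identity (1) uses only stationarity. Letting $m\to\infty$ in it gives $\frac34e=\nu+\langle g,u\rangle$. Since $2\langle v,u\rangle=D(v)+\|u\|^2$, this becomes
$$3e=4\nu+J,\qquad J=D(v)+3\|u\|^2 .\tag{7}$$

Next we expand $4D(g)=D(v+u)$. Put $\eta=\langle v,Q^2v\rangle-\|Qv\|^2$, which also equals $\langle Qv,u\rangle-\langle v,Qu\rangle$. Using $v=u+Qv$, the cross term is
$$\langle v,u\rangle-\langle Qv,Qu\rangle=\|u\|^2+\langle u,Qu\rangle+\eta .$$
Therefore
$$4D(g)=J+2\langle u,Qu\rangle-\|Qu\|^2+2\eta .\tag{8}$$

Let $x=\sqrt{D(v)}$ and $y=\|u\|$, so that $J=x^2+3y^2$. Lemma 3.8 with $t=h/2$ gives
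$$\langle u,Qu\rangle\ge\|P_{h/2}u\|^2-\tfrac K2D(u)\ge\|Qu\|^2-\tfrac K2y^2 .$$
Since $\sqrt D$ is a seminorm and $Qv=v-u$, the same lemma with $t=h$ gives
$$|\eta|\le K\sqrt{D(v)D(Qv)}\le Kx(x+y).$$
Substitute these into (8) and use $2xy\le x^2/3+3y^2$:
$$4D(g)\ge J-K(2x^2+2xy+y^2)\ge\big(1-\tfrac73K\big)J .$$
Together with (7), this gives $4R_h^*\ge(3-7K)e$.

On $[0,1/7]$ we have $4/(3-7K)\le\frac43+5K$, by convexity and the values at the endpoints. Hence $e\le(\frac43+5K)R_h^*$.

It remains to truncate. In the $L^2$ norm of random variables, stationarity and (4) give
$$\big\|F-F_0^{(m)}\big\|\le\sum_{j>m}2^{-j-1}(j-m)\,\|X_h-X_0\|=2^{-m}\|X_h-X_0\|\le2^{-m}\sqrt{3R_h^*}.$$
This estimate is uniform over the series considered, so (F1) gives the stated limit. ∎

### B.2 The Bound $K/14$

The gap is at least one, so we may assume $K\ge1$.

**Construction.** Put $\tau=2/h$. Draw a frequency $\omega$ from the density
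$$\rho(\omega)=\frac{2\tau^3}{\pi(\tau^2+\omega^2)^2},\qquad\text{for which }\ \mathbb E|\omega|=\frac{2\tau}\pi .$$
Given $\omega$, let $\Theta_t$ be the stationary diffusion on the circle with generator $\omega\,\partial+(|\omega|/K)\,\partial^2$. Take $Z_t=(\omega,\Theta_t)$ and $X_t=\sqrt2\cos\Theta_t$.

On the $n$th Fourier mode, $\mathcal G$ acts as multiplication by $i\omega n-|\omega|n^2/K$. The modulus of the imaginary part is at most $K$ times that of the real part. By Cauchy–Schwarz, the irreversibility is at most $K$. Adding $\pi$ to $\Theta$ changes the sign of $X$, so (F2) applies.

**Oracle risk.** We have
$$R_h^*=\mathbb E\big(1-e^{-2h|\omega|/K}\big)\le\frac{2h\,\mathbb E|\omega|}{K}=\frac8{\pi K}.$$

**Linear risk.** The autocovariance of $X$ is $\mathbb E[e^{-|\omega t|/K}\cos\omega t]=\int e^{it\xi}f(\xi)\,d\xi$, where
$$f(\xi)=\frac1\pi\int\frac{|\omega|/K}{(\omega/K)^2+(\xi-\omega)^2}\,\rho(\omega)\,d\omega .$$
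For $\xi>0$, restrict the integral to $0<\omega<\xi$, where $\rho(\omega)\ge\rho(\xi)$. The substitution $u=K(\xi-\omega)/\omega$ gives
$$f(\xi)\ge\frac{\rho(\xi)}\pi\int_0^\infty\frac{K\,du}{(K+u)(1+u^2)}\ge\frac{\rho(\xi)}\pi\int_0^\infty\frac{du}{(1+u)(1+u^2)}=\frac{\rho(\xi)}4 .$$
The same holds for $\xi<0$ by symmetry.

Since $R_h(a)=\int|e^{ih\xi}-\sum_ja_je^{-ij\xi}|^2f(\xi)\,d\xi$, the risk of any weights on $X$ is at least a quarter of their risk on a process with spectral density $\rho$. One such process is
$$U_t=\int_{-\infty}^t2\tau^{3/2}(t-s)e^{-\tau(t-s)}\,dB_s,$$
where $B$ is Brownian motion. The part of $U_h$ that is independent of the past at time $0$ has variance
$$\int_0^h4\tau^3s^2e^{-2\tau s}\,ds=1-13e^{-4}.$$
Thus, for every $L$,
$$\frac{R_h(M)}{R_h^*}\ge\frac{\pi(1-13e^{-4})}{32}\,K>\frac K{14}.\qquad∎$$

**Remark.** The example can be made ergodic by redrawing the state from its stationary law at a small constant rate. This leaves $\mathcal B$ unchanged and increases $\mathcal E$. For fixed $L$, it changes both risks arbitrarily little.

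## Appendix C: Limitations and Future Work

The results concern population risk. The explicit filters achieve the upper bounds without training, but a fitted least-squares model also has estimation error, which we have not analysed.

We have run no experiments and do not claim that any benchmark has small $K$. Reversibility of the hidden dynamics is stronger than time symmetry of the observed series. Non-trivial deterministic flows have $K=\infty$, and our bounds say nothing about them.

The constant is exact only for $K=0$. For large $K$ we have determined the order of the gap, but its leading coefficient is only known to lie between $1/14$ and $1$. Finding this coefficient, and treating several incommensurate seasonal periods, remain open.
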